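\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\bit}{\mathsf s}
\newcommand{\ee}{\mathbf e}

\begin{document}

\title{\bf A sharp criterion for the Monte Carlo tractability of delayed stochastic recursive control problems with controlled drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the cost of computing, to accuracy $\e$, the value of a stochastic recursive control problem with general delay, when the coefficients are accessed through evaluations. The data are bounded, Lipschitz in the path and H\"older in time. The control acts on the drift in the directions of the noise, and the generator is monotone and locally Lipschitz in the utility. For an additive cost of control with Hamiltonian $h$, we prove that randomized algorithms of cost polynomial in $1/\e$ exist if and only if $h$ has a H\"older continuous gradient on every ball. The criterion holds for each individual $h$ and for every positive delay. For Hamiltonians with a regular singularity we also find the exact order of the logarithm of the cost, and every order $\log^p(1/\e)$ with $1<p<2$ occurs. Finally, in a delayed Ramsey model with Epstein--Zin utility, bounded data, nondegenerate noise and consumption bounded away from zero, optimizing consumption has polynomial cost, whereas optimizing labor as well does not.

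\medskip\noindent{\bf Key words:} delayed stochastic recursive control, backward stochastic differential equation, tractability, policy iteration, Epstein--Zin utility.

\medskip\noindent{\bf AMS subject classifications.} 93E20, 60H10, 65C05, 65Y20.

\section{Introduction}

Stochastic differential utility, introduced by Duffie--Epstein \cite{DE}, measures the performance of a control by the solution of a backward stochastic differential equation (BSDE, for short). Dynamic programming for such recursive problems goes back to Peng \cite{Peng}. Pu--Zhang \cite{PZ} extended it to monotone generators, which arise from Epstein--Zin preferences.

In many models the dynamics and the reward also depend on the recent history of the state. Fuhrman--Masiero--Tessitore \cite{FMT} treated delayed drift control by BSDEs. Wen--Wu--Zhang \cite{WWZ} studied dynamic programming and the Hamilton--Jacobi--Bellman equation for a general delay and a monotone generator, with an application to a Ramsey model. They point out that, because the state is a path, most of these problems cannot be solved in practice. Exact reductions to finite dimension need special coefficients; see Larssen--Risebro \cite{LR} and Federico--Tankov \cite{FT}. Time discretization converges at a polynomial rate, as in Fischer--Nappo \cite{FN}, but the dimension of the discrete state grows with the accuracy.

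This raises the question of which delayed problems really are intractable. Without control, the expectation of a Lipschitz path functional can be computed at polynomial cost by Monte Carlo methods; see Creutzig et al.\ \cite{CDMR}. For Markovian semilinear heat equations, multilevel Picard methods have polynomial cost for Lipschitz nonlinearities \cite{HJKNW}, for locally Lipschitz coercive ones \cite{Beck}, and for classes of gradient-dependent ones \cite{HJK}; see also \cite{new}. Optimal control needs the dependence on the gradient. The method of \cite{HJK} obtains the gradient by integrating by parts against the heat kernel, which is not available for general functionals of the path. For path-dependent optimal stopping, Chen--Goldberg \cite{CG} obtained a cost that is polynomial in the number of dates for each fixed accuracy. To our knowledge, no necessary and sufficient condition for tractability has been published for delayed control.

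In this paper we give such a condition. As in \cite{WWZ}, consider
\begin{align}
dX(s)&=b(s,X_s,v(s))\,ds+\sigma(s,X_s)\,dW(s),\qquad X_t=\g,\label{state}\\
Y^v(s)&=\Phi(X_T)+\int_s^Tg(r,X_r,Y^v(r),Z^v(r),v(r))\,dr-\int_s^TZ^v(r)\,dW(r),\label{cost}
\end{align}
where $X_s$ is the segment of $X$ on $[s-\delta,s]$ and $v$ takes values in a compact set $U$. The quantity to be computed is $u(t,\g)=\sup_vY^v(t)$. We assume that the data are bounded, Lipschitz in the path and H\"older in time, and that $g$ is monotone and locally Lipschitz in $y$. Suppose that
\begin{equation}\label{sep}
b=b_0(t,\g)+\sigma(t,\g)v,\qquad g=f(t,\g,y)-\kappa(v),\qquad h(z):=\max_{v\in U}\{v\cdot z-\kappa(v)\}.
\end{equation}
Fix $(U,\kappa)$ and let the other coefficients be accessed through evaluations. Our main result, Theorem \ref{main}, states that
\begin{center}
\emph{$u$ can be computed at cost polynomial in $1/\e$ \ if and only if \ $\nabla h$ is H\"older on every ball.}
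\end{center}
In particular, a cost of control that is uniformly convex of power type makes the problem tractable, while strict convexity alone does not. If $\nabla h$ has a regular modulus of continuity $\omega$ that is attained at one point, in the sense of Theorem \ref{order}, then the optimal cost satisfies
\[
\log{\rm cost}(\e)\asymp\frac{\log^2(1/\e)}{\log(1/\omega(\e))+\log\log(1/\e)}.
\]
The upper bounds do not need the separated form \eqref{sep}, and so they apply to Epstein--Zin utility.

There are two main difficulties. First, every nested estimate of $Z$ multiplies the cost by a power of the number of time steps. We therefore work in stages that square the error, each with its own time grid, and use Newton's method in $z$ inside a stage. The interpretation of policy iteration as Newton's method is classical \cite{PB}. Its analysis by weighted BSDE norms appears in \cite{KSS}, Picard iteration of the discretized BSDE appears in \cite{BD}, and we handle the variable $y$ by the multilevel method of \cite{HJKNW}.

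Second, the lower bound must work for an arbitrary given $h$. We construct two random terminal rewards whose martingale integrands have the same first three moments. Evaluations can hardly distinguish them, but their values differ by a fourth difference of $h$. Nesting the construction multiplies its cost. Moment matching is a standard source of lower bounds in statistics \cite{LNS}. We combine it with Lindeberg's replacement method and with a coupling of the kind used for composed query problems in \cite{GLSS}.

Section \ref{pre} contains the assumptions and the discretization. Section \ref{results} gives the main results, and Section \ref{app} applies them to the Ramsey model. The auxiliary results are proved in Section \ref{aux}.

\section{Preliminaries}\label{pre}

Fix $T,\delta>0$ and a $d$-dimensional Brownian motion $W$. Segments belong to $\mathbb C=C([-\delta,0];\R^{d'})$ with the supremum norm, and $[\g]$ denotes the $\frac14$-H\"older seminorm. Controls on $[t,T]$ are $U$-valued and progressively measurable with respect to the increments of $W$ after $t$. We assume the following.
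\begin{itemize}
\item[(A1)] $b(t,\g,v)=b_0(t,\g)+\sigma(t,\g)a(t,\g,v)$. The functions $b_0,\sigma,a$ are continuous and bounded. They are Lipschitz in $\g$ and $\frac12$-H\"older in $t$, uniformly in the other variables.
\item[(A2)] $\Phi$ is bounded and Lipschitz. The function $g$ is continuous, and $g(\cdot,\cdot,0,0,\cdot)$ is bounded. Uniformly in the other variables, $g$ is Lipschitz in $(\g,z)$, $\frac12$-H\"older in $t$, and Lipschitz in $y$ on bounded intervals. For some constant $\mu$, the map $y\mapsto g-\mu y$ is nonincreasing.
\end{itemize}
The letter $C$ denotes constants depending only on $T,\delta,d,d'$ and the constants in the assumptions. We write $\ell=\log(1/\e)$, and define the Hamiltonian
\[
H(t,\g,y,z)=\max_{v\in U}\{g(t,\g,y,z,v)+z\cdot a(t,\g,v)\}.
\]

By monotonicity, the BSDEs with generator $g$ or $H$ have solutions with $|Y|\le C$, whatever the forward process \cite{Pardoux}. Truncating the argument $y$ at this level changes no solution. We may therefore assume that $g$ and $H$ are Lipschitz in $(y,z)$, and use the standard theory \cite{EPQ,Zhang}. It provides comparison, bounds on all moments of $\int|Z|^2ds$, and, for two sets of data $(\xi,F)$ and $(\xi',F')$, the estimate at the initial time
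\begin{equation}\label{stab}
|Y(t)-Y'(t)|\le C\Big\||\xi-\xi'|+\int_t^T|F-F'|(s,Y(s),Z(s))\,ds\Big\|_{L^2}.
\end{equation}
The next representation is of a well-known type; compare \cite{EPQ,FMT}.

\begin{prop}\label{rep}
Assume (A1)--(A2). Let $X$ solve \eqref{state} with drift $b_0$, and let $(Y,Z)$ solve the BSDE with terminal value $\Phi(X_T)$ and generator $H(s,X_s,y,z)$. Then $u(t,\g)=Y(t)$.
\end{prop}

We next discretize this BSDE. Given $(t,\g)$ with $t<T$, divide $[t,T]$ into $N=m^2$ steps of length $\tau$, with times $t_i$ and Brownian increments $\Delta W_i$. The multiples of $m$ are called \emph{coarse} indices, and $i'$ is the largest coarse index not exceeding $i$. Let $\bar X$ be $\g$ continued by the polygon of the Euler scheme for $(b_0,\sigma)$ on the coarse grid.

A \emph{field} $y$ is a family of measurable functions $y_i$ of the history $x=(\Delta W_0,\dots,\Delta W_{i-1})$. We write $\E_i$ for the expectation given this history, and put
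\[
P^y_i=\big(y_i,\ \tau^{-1}\E_i[y_{i+1}\Delta W_i]\big)\in\R^{1+d}.
\]
Let $\chi$ be a smooth cutoff equal to $1$ for $|z|\le R_0$ and to $0$ for $|z|\ge R_0+1$. Set $H_i(y,z)=\chi(z)H(t_{i'},\bar X_{t_{i'}},y,z)$ and $\varphi=\Phi(\bar X_T)$. For large $m$, the implicit scheme
\begin{equation}\label{scheme}
Y_N=\varphi,\qquad Y_i=\E_iY_{i+1}+\tau H_i(P_i),\qquad P:=P^Y,
\end{equation}
has a unique solution.

\begin{prop}\label{disc}
Assume (A1)--(A2). There is $R_0\le C$ such that, for $m\ge C$, every coarse index $i$ and every history,
\[
|Y_i-u(t_i,\bar X_{t_i})|\le C(1+[\bar X_{t_i}])\,m^{-1/4}.
\]
\end{prop}

We take $R_0$ larger than the truncation level of $y$. A \emph{modulus} is a concave nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(1)=1$. Put
\[
\lambda(s)=\log\frac1{\omega(e^{-s})},\qquad\text{so that }\ 0\le\lambda(s)\le s.
\]
\begin{itemize}
\item[(A3)] Either $\omega\equiv1$, or $H$ is differentiable in $z$ and
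$|\nabla_zH(t,\g,p)-\nabla_zH(t,\g,p')|\le C\omega(|p-p'|)$
for all $p,p'$ in $\{(y,z):|y|\le R_0,\ |z|\le R_0+1\}$.
\end{itemize}
The functions $H_i$ are bounded and Lipschitz. In the second case of (A3), $\nabla_zH_i$ has modulus $C\omega$ on all of $\R^{1+d}$.

Finally we specify the model of computation. An algorithm may evaluate $b_0,\sigma,\Phi,H$, and $\nabla_zH$ when it exists, on segments of the initial path continued by a polygon. It may also draw uniform and Gaussian variables and do exact real arithmetic. Its \emph{cost} is the worst-case number of these operations. It has \emph{accuracy} $\e$ if its error is at most $\e$ with probability at least $3/4$, for every instance in the class considered.

For lower bounds we use a smaller class and a more generous model. Given a Lipschitz function $h:\R^d\to\R$, consider
\begin{equation}\label{bench}
Y(s)=\Phi(W_T)+\int_s^Th(Z(r))\,dr-\int_s^TZ(r)\,dW(r),
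\end{equation}
where $W_T$ is the final segment of $W$, extended by zero to negative times. Let $Q_L(\e)$ be the least worst-case number of evaluations of $\Phi$ that a randomized adaptive algorithm needs to compute $Y(0)$ with accuracy $\e$, for all $L$-Lipschitz $\Phi$ with $|\Phi|\le L$. Here $h$ is known, $\Phi$ may be evaluated on any continuous path, and all other computation is free. For $h$ as in \eqref{sep}, this is the control problem with $b_0=0$, $\sigma=I$, $f=0$ and $\g=0$.

\section{Main results}\label{results}

\subsection{Upper bound}

A \emph{sampler} is a randomized routine that takes $(i,x)$ as input and uses fresh randomness at each call. A bar over its output denotes the average over this randomness.

Let $\hat P=(\hat y,\hat z)$ be a sampler, regarded as a guess for $P$. From one call at $(i,x)$ form
\[
q_i=\nabla_zH_i(\hat y,\hat z),\qquad f_i(y)=H_i(y,\hat z)-q_i\cdot\hat z,
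\]
with $q_i=0$ if $\omega\equiv1$. Because of the cutoff, $q_i$, $f_i$ and the Lipschitz constant of $f_i$ are bounded by $C$. The \emph{Newton iterate} of $\hat P$ is the field given by
\begin{equation}\label{newton}
y_N=\varphi,\qquad y_i=\E_i[(1+\bar q_i\cdot\Delta W_i)y_{i+1}]+\tau\bar f_i(y_i).
\end{equation}
The first lemma shows that this field can be sampled in turn.

\begin{lem}\label{sample}
Let $m\ge C$ and $0<\iota<1$, and write $P^y=(y,z)$ for the field \eqref{newton}. There is a sampler $(\hat y',\hat z')$ with
\[
\E|\hat y'_i-y_i|^2+\tau\E|\hat z'_i-z_i|^2\le\iota^2/N\quad\text{at every }(i,x),
\]
which uses at most $C(N/\iota)^8$ operations and calls of $\hat P$.
\end{lem}

For $0<\beta\le1/(2\tau)$ let $w_i=(1-\beta\tau)^{-i}$, so that $1\le w_i\le e^{2\beta T}$. Define
\[
\|D\|_\beta^2=\sup_{i,x}\ \E_i\sum_{j=i}^{N-1}\tau w_{j+1}|D_j|^2 .
\]

\begin{lem}\label{step}
Assume (A1)--(A3). Let $D_i(x)$ be the root mean square of $\hat P_i(x)-P_i(x)$, and let $y$ be the Newton iterate of $\hat P$. For $C\le\beta\le1/(2\tau)$ and every $\rho>0$,
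\[
\max\{\|y-Y\|_\infty,\|P^y-P\|_\beta\}\le C\omega(\rho)\Big(\frac{\|D\|_\beta}{\sqrt\beta}+\frac{\|D\|_\beta^2}{\rho}\Big).
\]
\end{lem}

The last lemma turns approximate values into an approximate gradient, with an error independent of the time step.

\begin{lem}\label{start}
Let $1/m\le\eta\le1$. Suppose that a sampler $\hat v$ satisfies $|\hat v_i-Y_i|\le2\eta$ surely, at all coarse indices and all histories. Then there is a field $y$ with $\|P^y-P\|_\beta\le Ce^{\beta T}\sqrt\eta$ for which the conclusion of Lemma \ref{sample} holds, with calls of $\hat v$ in place of $\hat P$.
\end{lem}

\begin{thm}\label{upper}
Assume (A1)--(A3) and $[\g]<\infty$. For all small $\e$, the value $u(t,\g)$ can be computed with accuracy $\e$ at cost at most $\exp(c_*I(\ell))$, where $c_*$ is an absolute constant and
\[
I(\ell)=\int_2^\ell\frac{s\,ds}{\lambda(s)+\log s}.
\]
The threshold for $\e$ depends only on $T,\delta,d,d'$, the constants in the assumptions and a bound for $[\g]$. In particular, if $\omega(r)=\min(r^\alpha,1)$ with $0<\alpha\le1$, the cost is at most $\e^{-c_*/\alpha}$.
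\end{thm}

\begin{proof}
Put $R=\ell^2$. An \emph{$\eta$-oracle} is a randomized routine whose output is surely within $\eta$ of $u(t,\g)$ for every input with $[\g]\le R$. We first describe an idealized algorithm that uses two fictitious operations, and we remove them in Step 3. In this proof $c$ denotes absolute constants.

\medskip\noindent{\bf Step 1.} We construct an $\eta^2$-oracle from an $\eta$-oracle, for $\eta\le\eta_0$ with $\eta_0$ a small constant.

Let $s=\log(1/\eta)$. Given an input, take $m=\lceil(CR/\eta^2)^4\rceil$, so that the error in Proposition \ref{disc} is at most $\eta^2/2$ whenever $[\bar X_{t_i}]\le R$. At a coarse index let $\hat v_i$ be the output of the $\eta$-oracle at $(t_i,\bar X_{t_i})$ if $[\bar X_{t_i}]\le R$. Otherwise put $\hat v_i=Y_i$; this is the first fictitious operation. Then $|\hat v_i-Y_i|\le2\eta$.

Choose $\beta=s/(8T)$, $\rho=\eta^{1/4}$ and $\iota=\eta^3$, so that $e^{\beta T}=\eta^{-1/8}$. Start from the sampler of Lemma \ref{start}. Repeatedly form the Newton iterate and sample it by Lemma \ref{sample}. Let $x_k$ be the norm $\|D\|_\beta$ for the $k$th sampler. Then $x_0\le C\eta^{3/8}$. As long as $x_k\le\rho/\sqrt\beta$, Lemma \ref{step} gives
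\[
x_{k+1}\le\Lambda x_k+C\eta^{2.8},\qquad \Lambda=C\omega(\eta^{1/4})/\sqrt\beta ,
\]
and the $(k+1)$st field is uniformly within $\Lambda x_k$ of $Y$.

If $\eta_0$ is small, then $\Lambda\le\frac12$, the condition $x_k\le\rho/\sqrt\beta$ persists, and $\log(1/\Lambda)\ge\lambda(s/4)+\frac13\log s$. Hence after at most
\[
k(s)=\frac{cs}{\lambda(s/4)+\log s}
\]
iterations the field is within $C\eta^{2.8}$ of $Y$. Its sampler at $i=0$ is then within $\eta^2$ of $u(t,\g)$ with probability at least $3/4$. The median of $c\ell^3$ independent runs fails with probability at most $e^{-\ell^3}$. When it fails, replace it by $u(t,\g)$; this is the second fictitious operation.

We have obtained an $\eta^2$-oracle. It uses at most $(\ell/\eta)^{ck(s)}$ operations and calls of the $\eta$-oracle.

\medskip\noindent{\bf Step 2.} We start the recursion and count the cost.

Assumption (A3) always holds with $\omega\equiv1$. With $q=0$ and $\rho\to\infty$, Lemma \ref{step} gives the factor $C/\sqrt\beta\le\frac12$ for a constant $\beta$. The zero sampler has $\|D\|_\beta=\|P\|_\beta\le C$, by \eqref{energy} below. So a bounded number of iterations, followed by the same median, gives an $\eta_0$-oracle of cost $\ell^C$.

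Now apply Step 1 for those $s_j=2^j\log(1/\eta_0)$ that are smaller than $\ell$. The result is an $\e$-oracle. All polygons have at most $\e^{-c}$ vertices, so the logarithm of its cost is at most
\[
c\ell+C\log\ell+c\sum_{s_j<\ell}(s_j+\log\ell)\,k(s_j).
\]
The terms with $s_j\le\log\ell$ contribute $O(\log^2\ell)$. Since $\lambda$ is nondecreasing, each other term is at most $c\int_{s_j/8}^{s_j/4}s\,ds/(\lambda(s)+\log s)$. Also $I(\ell)\ge(\ell-2)/2$. The total is therefore at most $c_*I(\ell)$ for small $\e$.

\medskip\noindent{\bf Step 3.} We remove the fictitious operations.

The actual algorithm never corrects a median, and it stops if it meets a segment of seminorm larger than $R$. It agrees with the idealized one unless a fictitious operation occurs. There are at most $e^{c\ell^2}$ occasions for this, and each median fails with probability at most $e^{-\ell^3}$.

The random indices used in Lemmas \ref{sample} and \ref{start} are independent of the Brownian increments. Given these indices, every path in the computation is the initial path continued by a polygonal interpolation of an It\^o process with bounded coefficients. The $\frac14$-H\"older seminorm of such a process has Gaussian tails. So it exceeds $R=\ell^2$ with probability at most $Ce^{-\ell^4/C}$. A union bound completes the proof.
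\end{proof}

\subsection{Lower bound}

Let $h$ be Lipschitz and $L\ge2$. Write
\[
\Delta^4_\xi h(z)=h(z+2\xi)-4h(z+\xi)+6h(z)-4h(z-\xi)+h(z-2\xi).
\]
Fix $z$ with $2|z|+2\le L$, a unit vector $\ee$, an integer $k\ge1$, and numbers $\theta\in(0,1]$ and $r_1,\dots,r_k>0$. For a small $A_0>0$ put
\[
\ell_0=\log(1/A_0),\qquad A_j=\frac{\theta^2A_{j-1}^2}{\ell_0^3\,r_j}.
\]
We assume that
\begin{equation}\label{hyp}
|\Delta^4_{r_j\ee}h(z)|\ge\theta r_j,\qquad A_{j-1}\le\frac{\theta r_j}{\ell_0}\quad(1\le j\le k),\qquad A_k\ge A_0^{1.01}.
\end{equation}
In this subsection the constants, and the required smallness of $A_0$, depend only on $L,T,\delta$ and the Lipschitz constant of $h$. Define
\[
n=\lceil A_0^{-1/5}\rceil,\qquad M=\lfloor n^{1/8}\rfloor,\qquad K=\frac{\ell_0}{\sqrt\theta},\qquad\sqrt{\tau_j}=\frac{A_{j-1}}{2Kr_j}.
\]
From \eqref{hyp} we get
\begin{equation}\label{sizes}
A_0^{0.01}\le A_j/A_{j-1}\le\sqrt{\tau_j}\le\theta/\ell_0^2,\qquad k\le\ell_0 .
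\end{equation}

\emph{The tree.} Consider a time window ending at $T$. It begins with one cell of length $\tau_k/n$, followed by blocks $k,k-1,\dots,1$ in this order. Block $j$ has $n+1$ cells of length $\tau_j/n$. The total length $\tau_*$ is at most $\ell_0^{-2}<\min(T,\delta)$.

Divide $\R$ into $n$ intervals of equal standard Gaussian measure, and let $x_1,\dots,x_n$ be the corresponding conditional means. On each cell, the normalized increment of $\tilde W=\ee\cdot W$ selects one of these intervals. A path therefore selects a branch of an $n$-ary tree.

Given signs $F$ on the leaves, solve the BSDE on the window driven by $\tilde W$, with terminal value $A_0F$ and generator
\[
h_0(\zeta)=h(z+\zeta\ee)-h(z).
\]
At the ends of the cells its solution is a function $V$ of the current node, and $|V|\le A_0$.

\emph{The random signs.} A \emph{level-$j$ bit} is a sign attached to a node where block $j$ begins, and the level-$0$ bits are $F$. All level-$k$ bits equal one hidden sign $\bit_*$. The lower bits are generated with the laws
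\[
\nu_+=\tfrac12(\delta_{1}+\delta_{-1}),\qquad\nu_-=\tfrac34\delta_0+\tfrac18(\delta_2+\delta_{-2}),
\]
which have the same first three moments.

Suppose that the rules for blocks $1,\dots,j-1$ have been defined. The mean of $V$ at a node with level-$(j-1)$ bit $\bit$ can be written as $\mu_{j-1}+B_{j-1}\bit$, where $\mu_0=0$ and $B_0=A_0$. Provided that $|B_{j-1}|\ge A_{j-1}$, define the rule for block $j$ as follows, independently below each node with a level-$j$ bit.

If that bit is $\bit$, attach independent coefficients $c_w$ of law $\nu_\bit$ to all words $w$ of length less than $n$. Given these coefficients, the level-$(j-1)$ bits at the words $(w_1,\dots,w_{n+1})$ are independent, with means
\begin{equation}\label{rule}
\frac{A_{j-1}}{2B_{j-1}}\sin\frac{\tilde G}K,\qquad\tilde G=n^{-1/2}\sum_{i=1}^nc_{w_1\dots w_{i-1}}x_{w_i}.
\end{equation}

The next two lemmas say that a bit affects the value, but is hard to infer from the bits below it.

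\begin{lem}\label{signal}
For $1\le j\le k$ we have $|B_j|\ge A_j$, so the construction is well defined. At the root, $\|V-\mu_k-B_k\bit_*\|_{L^2}\le CA_0^{1.09}$.
\end{lem}

\begin{lem}\label{hide}
Take at most $M$ distinct level-$(j-1)$ bits below one level-$j$ bit $\bit$. Let $p_\bit$ be the probability that the last of them is $+1$, given any values of the others. Then $|p_+-p_-|\le1/M$.
\end{lem}

\begin{thm}\label{lower}
Under \eqref{hyp}, and for small $A_0$,
\[
Q_L\big(A_0^{1.01}/4\big)\ge A_0^{-k/50}.
\]
If $z=0$, this holds even for the subclass $|\Phi|\le A_0$.
\end{thm}

\begin{proof}
{\bf Step 1.} We turn $F$ into an admissible terminal reward.

For a segment $\g$, let $\mathcal D(\g)$ be the smallest distance, over all cells, from the increment of $\ee\cdot\g$ to the endpoints of the rescaled intervals of that cell. With $\Pi$ the projection onto $[-1,1]$, put
\[
\Phi(\g)=\Pi\big(z\cdot(\g(0)-\g(-\tau_*))\big)+F(\text{leaf of }\g)\,\min\{A_0,\mathcal D(\g)/2\}.
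\]
The second term is $1$-Lipschitz, because $\mathcal D$ is $2$-Lipschitz and vanishes where the leaf changes. Thus $\Phi$ belongs to the class defining $Q_L$. One evaluation of $\Phi$ can be answered by reading one level-$0$ bit.

By \eqref{sizes}, the event $\mathcal D(W_T)<2A_0$ has probability at most $Ckn^{5/2}A_0^{0.99}\le A_0^{0.4}$. Removing $\Pi$ changes the terminal value by at most $Ce^{-\ell_0^2/C}$ in $L^2$. Hence \eqref{stab} gives
\[
Y(0)=h(0)(T-\tau_*)+h(z)\tau_*+V(\text{root})+O(A_0^{1.2}).
\]
By Lemma \ref{signal} and Chebyshev's inequality, an algorithm of accuracy $A_0^{1.01}/4$ determines $\bit_*$ with probability at least $0.74$, for both values of $\bit_*$. Let $Q$ be its number of evaluations.

\medskip\noindent{\bf Step 2.} We remove the levels one at a time.

Consider an algorithm that reads level-$(j-1)$ bits, without repetitions. We simulate it by one that reads level-$j$ bits. Group the queries by their level-$j$ ancestor. Given the level-$j$ bits, these groups are independent.

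To answer a query, draw a uniform variable on $[0,1]$ and return $+1$ if it is at most $p_\bit$. Here $\bit$ is the bit of the ancestor, and $p_\bit$ is conditioned on the earlier answers in the group. This reproduces the law of the answers exactly. The bit $\bit$ has to be read only if the uniform variable lies between $p_-$ and $p_+$, and at most once per group.

For each of the first $M$ queries in a group this happens with probability at most $1/M$, by Lemma \ref{hide}. The number of groups with more than $M$ queries is at most $1/M$ times the number of queries. So the simulation multiplies the expected number of bits read by at most $2/M$.

After $k$ such simulations, $\bit_*$ is read with probability at most $(2/M)^kQ$. Until it is read, the execution does not depend on it. Therefore $(2/M)^kQ\ge0.74-0.26$. Since $M\ge A_0^{-1/40}/2$, the theorem follows.
\end{proof}

\subsection{The criterion and the exact order}

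\begin{thm}[Tractability criterion]\label{main}
Fix $T,\delta>0$, a compact set $U\subset\R^d$ and a continuous function $\kappa$ on $U$, and let $h$ be given by \eqref{sep}. The following are equivalent.
\begin{itemize}
\item[\rm(a)] For every state dimension, every choice of the constants in (A1)--(A2) and every bound on $[\g]$, there is $p$ such that the problems of the form \eqref{sep} can be solved with accuracy $\e$ at cost at most $\e^{-p}$, for all small $\e$.
\item[\rm(b)] For every $L$ there is $p$ such that $Q_L(\e)\le\e^{-p}$ for all small $\e$.
\item[\rm(c)] The function $h$ is differentiable, and on every ball $\nabla h$ is H\"older continuous with some positive exponent.
\end{itemize}
\end{thm}

\begin{proof}
Under \eqref{sep} we have $H=f(t,\g,y)+h(z)$. So (c) implies (a) by Theorem \ref{upper}, and (a) implies (b) by Proposition \ref{rep}.

Suppose that (c) fails on the ball of radius $R$, and let $L=2R+4$. We claim that for every $\alpha\in(0,1)$ there are arbitrarily small $r$, points $|z|\le R+1$ and unit vectors $\ee$ with
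\begin{equation}\label{rough}
|\Delta^4_{r\ee}h(z)|\ge r^{1+\alpha}.
\end{equation}
Indeed, the central second differences satisfy $4\Delta^2_\xi=\Delta^2_{2\xi}-\Delta^4_\xi$. If the claim were false, iterating this identity would give, for $|z|\le R+1$ and small $\xi$,
\[
|\Delta^2_\xi h(z)|\le C|\xi|^2+\sum_{j\ge0}4^{-j-1}(2^j|\xi|)^{1+\alpha}\le C|\xi|^{1+\alpha}.
\]
By the characterization of H\"older spaces through second differences \cite[Ch.~V]{Stein}, $h$ would then be $C^{1,\alpha}$ on the ball of radius $R$. This proves the claim.

Now fix any $k\ge1$ and take $\alpha=2^{-k}/500$. For $r,z,\ee$ as in \eqref{rough}, put
\[
\theta=r^\alpha,\qquad r_1=\dots=r_k=r,\qquad A_0=r^{1+2\alpha}.
\]
For small $r$ the first two conditions in \eqref{hyp} hold, and $A_j/r\ge r^{3\alpha}(A_{j-1}/r)^2$. By induction $A_j/r\ge r^{(5\cdot2^j-3)\alpha}$, so $A_k\ge r^{1.01}\ge A_0^{1.01}$. Theorem \ref{lower} gives $Q_L(\e)\ge\e^{-k/60}$ along a sequence $\e\to0$. Since $k$ is arbitrary and $L$ is fixed, (b) fails.
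\end{proof}

\begin{thm}[Exact order]\label{order}
Let $h$ be given by \eqref{sep}, and let $\omega$ be a modulus such that $\lambda(s)/s$ is eventually nonincreasing, with limit less than $10^{-3}$. Assume that
\begin{itemize}
\item[\rm(i)] $\omega\equiv1$, or on every ball $\nabla h$ has a constant multiple of $\omega$ as a modulus of continuity;
\item[\rm(ii)] $|\Delta^4_{r\ee}h(z)|\ge\theta_0r\omega(r)$ for some $z$, some unit vector $\ee$, some $\theta_0\in(0,1]$ and all small $r$.
\end{itemize}
Then, for $L\ge2|z|+2$ and small $\e$,
\[
\log Q_L(\e)\asymp\frac{\ell^2}{\lambda(\ell)+\log\ell},
\]
with absolute implied constants. The upper bound also holds for the full cost of the problems in Theorem \ref{main}(a).
\end{thm}

\begin{proof}
The integrand of $I$ is eventually nondecreasing, so Theorem \ref{upper} gives the upper bound.

For the lower bound, define $A_0$ by $A_0^{1.01}=4\e$. Put $\theta=\theta_0\omega(\e)$ and $r_j=\ell_0A_{j-1}/\theta$, so that $A_j=\theta^3\ell_0^{-4}A_{j-1}$. Take
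\[
k=\Big\lfloor\frac{\ell_0}{100\log(\ell_0^4/\theta^3)}\Big\rfloor .
\]
For small $\e$ we have $k\ge2$ and $k\asymp\ell/(\lambda(\ell)+\log\ell)$. Moreover $A_k\ge A_0^{1.01}$ and $\e\le r_j\le r_1$, with $r_1\to0$ as $\e\to0$. Thus (ii) implies \eqref{hyp}, and Theorem \ref{lower} gives $\log Q_L(\e)\ge k\ell_0/50$.
\end{proof}

\begin{rmk}
Let $d=1$ and let $h$ be even with $h(0)=0$, so that $\Delta^4_rh(0)=2h(2r)-8h(r)$. Theorem \ref{order} gives the following orders.
\begin{center}
\begin{tabular}{lll}
problem & $\lambda(s)$ for large $s$ & order of $\log Q_L(\e)$\\\hline
$U=[-1,1]$, $\kappa(v)=|v|^q/q$, $q>1001$ & $s/(q-1)$ & $q\,\ell$\\
$h(z)=|z|\exp(-\log^{2-p}(1/|z|))$ near $0$, $1<p<2$ & $s^{2-p}$ & $\ell^{\,p}$\\
$U=[-1,1]$, $\kappa=0$ & $0$ & $\ell^2/\log\ell$
\end{tabular}
\end{center}
In the second line $h$ is convex and $C^1$ near $0$, and we continue it by its tangents. It has the form \eqref{sep}, with $U$ the range of $h'$ and $\kappa$ the convex conjugate of $h$. This $\kappa$ is strictly convex, and yet the problem is not polynomially tractable.
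\end{rmk}

\section{Applications}\label{app}

Consider the delayed Ramsey model of \cite[Section 4]{WWZ},
\[
dX(t)=[K_0\pi(t)f(X_t)-c(t)]\,dt+\sigma(X_t)\,dW(t),
\]
with $K_0>0$, labor $\pi\in[\pi_1,\pi_2]$ and consumption $c\in[c_1,c_2]$. The generator is the Epstein--Zin aggregator
\[
g(y,c)=\frac\vartheta\varrho\,w\Big[\Big(\frac c{w^{1/(1-r)}}\Big)^\varrho-1\Big],\qquad w=(1-r)y,\quad\varrho=1-\frac1\psi ,
\]
where $\vartheta>0$ and $r,\psi\in(0,\infty)\setminus\{1\}$ are arbitrary.

We assume that $c_1>0$, that $f$ and $\sigma$ are bounded and Lipschitz, that $\inf\sigma>0$, and that $[\g]<\infty$. The terminal reward is Lipschitz, and $(1-r)\Phi$ takes values in a compact interval $J\subset(0,\infty)$ whose interior contains $c_1^{1-r}$ and $c_2^{1-r}$.

The function $(1-r)g$ has the sign of $c^{1-r}-w$. If we project $w$ onto $J$ inside $g$, we get a Lipschitz generator, and by comparison its solution satisfies $(1-r)Y\in J$. This solution is the utility, and (A1)--(A2) hold.

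\begin{thm}
Under these assumptions, for all small $\e$:
\begin{itemize}
\item[\rm(i)] If $\pi_1=\pi_2$, the optimal utility can be computed with accuracy $\e$ at cost at most $\e^{-c_*}$.
\item[\rm(ii)] If $\pi_1<\pi_2$, it can be computed at cost $\exp(O(\ell^2/\log\ell))$. This order is optimal, already for $f=\sigma=1$, $\g=0$ and $2$-Lipschitz terminal rewards.
\end{itemize}
\end{thm}

\begin{proof}
(i) Since $\varrho<1$, the derivative $\partial_c^2g$ is bounded above by a negative constant for $w\in J$ and $c\in[c_1,c_2]$. So the maximizer $c^*$ of $g(y,c)-cz/\sigma$ is Lipschitz in $(y,z)$, and so is $\partial_zH=(K_0\pi_1f-c^*)/\sigma$. Apply Theorem \ref{upper} with $\alpha=1$.

(ii) The upper bound is Theorem \ref{upper} with $\omega\equiv1$. For the lower bound let $f=\sigma=1$, take $b_0=0$, and put $y_0=c_2^{1-r}/(1-r)$. Then $g(y_0,c_2)=0$ and $\partial_yg(y_0,c_2)=-\vartheta$. Since $\partial_cg>0$, we have $c^*=c_2$ near $(y_0,0)$. As $H$ is Lipschitz, it follows that for all $(y,z)$,
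\[
|H(y_0+y,z)+\vartheta y-h(z)|\le C(y^2+z^2),\qquad h(z)=\max_{\pi\in[\pi_1,\pi_2]}(K_0\pi-c_2)z .
\]
This $h$ is positively homogeneous, and $\Delta^4_\xi h(0)=-2K_0(\pi_2-\pi_1)|\xi|$.

Let $(Y,Z)$ solve \eqref{bench} with $|\Phi|\le A_0$. Then $|Y|\le A_0$ and $\|\int Z^2dt\|_{L^2}\le CA_0^2$. By homogeneity, $e^{-\vartheta(T-t)}(Y,Z)$ solves the BSDE with generator $-\vartheta y+h(z)$. By \eqref{stab}, the optimal utility for the terminal reward $y_0+\Phi$ is
\[
y_0+e^{-\vartheta T}Y(0)+O(A_0^2).
\]
So accuracy $e^{-\vartheta T}A_0^{1.01}/8$ for the utility gives accuracy $A_0^{1.01}/4$ for $Y(0)$. The result follows from the proof of Theorem \ref{order}, with $z=0$ and $\omega\equiv1$, and the last assertion of Theorem \ref{lower}.
\end{proof}

\section{Proof of the auxiliary results}\label{aux}

We shall use the following inequality several times. For a bounded field $e$, write $P^e=(e,\zeta)$ and $e_i=\E_ie_{i+1}+\tau d_i$. Bessel's inequality gives $\E_ie_{i+1}^2\ge(\E_ie_{i+1})^2+\tau|\zeta_i|^2$, and hence
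\begin{equation}\label{energy}
e_i^2+\tau|\zeta_i|^2\le\E_ie_{i+1}^2+2\tau|e_i||d_i| .
\end{equation}

\begin{proof}[Proof of Proposition \ref{rep}]
Regard $X,Y,Z$ as functionals of the driving path. For a control $v$ with state $X^v$, put $W^v=W+\int a(s,X^v_s,v(s))\,ds$. This is a Brownian motion under an equivalent measure, and the densities in both directions have moments bounded uniformly in $v$. By pathwise uniqueness, $X^v=X(W^v)$. The pair $(Y,Z)(W^v)$ solves a BSDE driven by $W$ with drift term $H-Z\cdot a\ge g$. Comparison gives $Y^v(t)\le Y(t)$.

Conversely, select a progressively measurable maximizer in the definition of $H$ along $(X,Y,Z)$. Approximate it in measure by adapted $U$-valued step processes $v^j$. By dominated convergence, the time integral of $H-Z\cdot a-g$, evaluated at $v^j$, tends to zero in $L^4$ of Wiener measure. The equation $v=v^j(W^v)$ can be solved successively on the intervals where $v^j$ is constant, and it defines an admissible control. The bounds on the densities and \eqref{stab} show that its utility tends to $Y(t)$.
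\end{proof}

\begin{proof}[Proof of Proposition \ref{disc}]
The scheme restarts at every coarse index, so it suffices to give the argument for $i=0$.

Over one coarse step, the segments of $X$ change by at most $Cm^{-1/4}$ times the H\"older seminorm of the whole path. The same bound holds for the difference between the continuous Euler process and its polygon. These seminorms are at most $C(1+[\g])$ in $L^4$. The Burkholder--Davis--Gundy and Gronwall inequalities give
\[
\big\|\sup|X-\bar X|\big\|_{L^4}\le C(1+[\g])m^{-1/4}.
\]
They also show that $\bar X$ is Lipschitz in its initial segment, in the same norm.

Let $(\bar Y,\bar Z)$ solve the continuous BSDE with terminal value $\varphi$ and generator $H(t_{i'},\bar X_{t_{i'}},y,z)$ on $[t_i,t_{i+1})$. The constants of regularity of $H$ in $(t,\g)$ are at most $C(1+|z|)$. So \eqref{stab} and the moment bounds on $Z$ give
\[
|\bar Y(t)-u(t,\g)|\le C(1+[\g])m^{-1/4}.
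\]
In the same way, at each coarse time $\bar Y$ is a $C$-Lipschitz function of the current segment.

Fix a coarse cell and condition on its past. At the end of the cell, $\bar Y$ is a $C$-Lipschitz function $\Psi$ of the Brownian increment over the cell, and the generator does not depend on this increment. By comparison under translations, the solution is $C$-Lipschitz in the current Brownian position. Hence $|\bar Z|\le C$. Choose $R_0$ above this bound. Then the generator may be replaced by the bounded function $H_i$.

Let $Z^0$ be the martingale integrand of $\Psi$ on the cell. It is the conditional expectation of $\nabla\Psi$, and so it is a bounded martingale. By orthogonality of its increments, freezing it at the times $t_i$ produces a squared $L^2(dt\otimes d\mathbb P)$ error of at most $C\tau$ on the cell. By It\^o's isometry and the boundedness of $H_i$, we also have $\E\int|\bar Z-Z^0|^2ds\le Cm^{-2}$ on the cell. Summing over the $m$ cells, $\bar Z$ is within squared distance $C/m$ of an adapted step process.

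The best such step process is $\tau^{-1}\E_i\int_{t_i}^{t_{i+1}}\bar Z\,ds$. It differs from $\tau^{-1}\E_i[\bar Y(t_{i+1})\Delta W_i]$ by $O(\sqrt\tau)$. Also $\E|\bar Y(s)-\bar Y(t_i)|^2\le C\tau$ for $s\in[t_i,t_{i+1}]$. So the field $\bar Y(t_i)$ solves \eqref{scheme} up to an error $r_i$ in the generator, with $\E\sum\tau r_i^2\le C/m$. Inequality \eqref{energy} and Gronwall's lemma give $|\bar Y(t)-Y_0|^2\le C/m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sample}]
Simulate a path from $(i,x)$, calling $\hat P$ once at each index. Put $\Gamma_{i,j}=\prod_{i\le l<j}(1+q_l\cdot\Delta W_l)$. Then $\E\Gamma_{i,j}^2\le C$. The calls are independent given the path, so
\[
y_i=\E_i\Big[\Gamma_{i,N}\varphi+\sum_{j=i}^{N-1}\tau\Gamma_{i,j}f_j(y_j)\Big].
\]
In particular $|y|\le C$.

Let $j$ be uniform on $\{i,\dots,N-1\}$. Define samplers $\mathcal U^n$ recursively by $\mathcal U^0=0$ and
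\[
\mathcal U^n_i=\sum_{l=0}^{n-1}\big(\text{average of $16^{n-l}$ independent copies of }S_l\big),
\]
where
\[
S_0=\Gamma_{i,N}\varphi+(T-t_i)\Gamma_{i,j}f_j(0),\qquad S_l=(T-t_i)\Gamma_{i,j}\big[f_j(\mathcal U^l_j)-f_j(\mathcal U^{l-1}_j)\big]\quad(l\ge1).
\]
At $i=N$ we simply return $\varphi$.

Let $\epsilon_n=\sup_{i<N,\,x}e^{\beta_1t_i}\|\mathcal U^n_i-y_i\|_{L^2}$. Then
\[
e^{\beta_1t_i}\big\|(T-t_i)\Gamma_{i,j}[f_j(\mathcal U^l_j)-f_j(y_j)]\big\|_{L^2}\le C(\tau+1/\beta_1)^{1/2}\epsilon_l\le\epsilon_l/10,
\]
for a large constant $\beta_1$ and $m\ge C$. The means of the $S_l$ telescope. Estimating the bias and the fluctuations separately, we get
\[
\epsilon_n\le\frac{\epsilon_{n-1}}{10}+C4^{-n}+\sum_{l=1}^{n-1}4^{-(n-l)}\frac{\epsilon_l+\epsilon_{l-1}}{10}.
\]
By induction, $\epsilon_n\le C2^{-n}$. The cost $\mathcal C_n$ satisfies $\mathcal C_n\le\sum_{l<n}16^{n-l}(CN+\mathcal C_l+\mathcal C_{l-1})$ with $\mathcal C_0=\mathcal C_{-1}=0$, so $\mathcal C_n\le CN64^n$. Thus $y$ can be sampled with root mean square error $\iota'$ at cost $CN\iota'^{-6}$.

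To sample $z_i$, average $\lceil\iota'^{-2}\rceil$ independent copies of $\tau^{-1}\mathcal U^n_{i+1}\Delta W_i$. The mean square error is at most $C\iota'^2/\tau$. It remains to take $\iota'=\iota/(C\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Apply \eqref{energy} to $e=y-Y$. Here $d_i$ is the average, over the sampler, of
\[
[H_i(y_i,\hat z)-H_i(Y_i,\hat z)]+q_i\cdot\zeta_i+[H_i(Y_i,\hat z)+q_i\cdot(Z_i-\hat z)-H_i(Y_i,Z_i)],
\]
where $P_i=(Y_i,Z_i)$. The last bracket is at most $C|\hat P_i-P_i|\,\omega(|\hat P_i-P_i|)$ in absolute value. By concavity $\omega(x)\le\omega(\rho)(1+x/\rho)$, so
\[
|d_i|\le C|e_i|+C|\zeta_i|+C\omega(\rho)(D_i+D_i^2/\rho).
\]
For $\beta\ge C$, Young's inequality now gives
\[
(1-\beta\tau)e_i^2+\frac\tau2|P^e_i|^2\le\E_ie_{i+1}^2+C\tau\Big(\frac{\omega(\rho)^2}\beta+\frac{\omega(\rho)\|e\|_\infty}\rho\Big)D_i^2 .
\]
Multiply by $w_{i+1}$ and sum, using $e_N=0$. The maximum $S$ in the statement then satisfies
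\[
S^2\le C\Big(\frac{\omega(\rho)^2}\beta+\frac{\omega(\rho)S}\rho\Big)\|D\|_\beta^2 .
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{start}]
Let $p_i=1/(m\eta)$ at coarse indices and $p_i=0$ otherwise. Define
\[
y_N=\varphi,\qquad y_i=(1-p_i)\E_iy_{i+1}+p_i\bar v_i ,
\]
where $\bar v_i$ is the mean of $\hat v_i$. This field has a bounded unbiased sampler: follow a path, stop at index $j$ with probability $p_j$ and return $\hat v_j$, or return $\varphi$ at the end. Averaging as in the proof of Lemma \ref{sample} gives the required sampler of $P^y$.

The error $e=y-Y$ satisfies
\[
e_i=(1-p_i)\E_ie_{i+1}+p_i(\bar v_i-Y_i)-(1-p_i)\tau H_i(P_i).
\]
Over one coarse cell, its supremum is multiplied by $1-1/(m\eta)$ and increased by at most $C/m$. Hence $|e|\le C\eta$. It follows that $\tau|d_i|\le C\eta p_i+C\tau$, and so $\sum\tau|d_i|\le C$. Summing \eqref{energy} gives $\E_i\sum_{j\ge i}\tau|P^e_j|^2\le C\eta$. Since $w_j\le e^{2\beta T}$, the lemma follows.
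\end{proof}

We turn to the lemmas used for the lower bound. The bounded Gaussian intervals have total length at most $C\sqrt{\log n}$, and on the two unbounded ones the conditional variance is at most $1$. Therefore
\begin{equation}\label{quant}
\max_l|x_l|\le C\sqrt{\log n},\qquad\E|\mathcal N-x_{l(\mathcal N)}|^2\le\frac{C\log n}n,
\end{equation}
where $\mathcal N$ is standard Gaussian and $l(\mathcal N)$ is the index of its interval.

\begin{proof}[Proof of Lemma \ref{signal}]
Let $\mathcal E[\xi]$ be the initial value of the BSDE with generator $h_0$ and terminal value $\xi$, on an interval of small length $\tau$. Let $Z$ be its integrand, and let $Z^0$ be the martingale integrand of $\xi$. The integral $\int(Z-Z^0)\,d\tilde W$ is the centered version of $\int h_0(Z)\,dt$. Hence $\|Z-Z^0\|\le C\sqrt\tau\|Z\|$ in $L^2(dt\otimes d\mathbb P)$. It follows that
\begin{equation}\label{expand}
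|\mathcal E[\xi]-\E\xi|\le C\sqrt\tau\|\xi\|_{L^2},\qquad\Big|\mathcal E[\xi]-\E\xi-\E\int h_0(Z^0)\,dt\Big|\le C\tau\|\xi\|_{L^2}.
\end{equation}

Suppose that $|B_{j-1}|\ge A_{j-1}$, and consider block $j$ below a bit $\bit$. Write $A=A_{j-1}$, $r=r_j$ and $\tau=\tau_j$. Given the coefficients $(c_w)$, the values of $V$ at the end of the block are independent and bounded by $A_0$. By \eqref{rule} their means are $\mu_{j-1}+\frac A2\sin(\tilde G/K)$, which does not depend on the last letter.

Apply the first estimate in \eqref{expand} to the last cell. It shows that $V$ after $n$ cells is an average of $n$ such values, up to $O(A_0/\sqrt n)$. Let $c(t)$ be the coefficient of the current node, and put $G=\tau^{-1/2}\int c(t)\,d\tilde W(t)$, integrated over the first $n$ cells. Given $\tilde W$, the coefficients met along its branch are independent with law $\nu_\bit$. So \eqref{quant} gives $\|G-\tilde G\|^2_{L^2}\le C\log n/n$. Consequently, after $n$ cells,
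\[
V=\mu_{j-1}+\xi+O(A_0^{1.09}),\qquad\xi=\frac A2\sin\frac GK,
\]
where the error is measured in $L^2$ of all the randomness. By \eqref{stab}, the mean of $V$ at the beginning of the block is $\mu_{j-1}$ plus the mean of $\mathcal E[\xi]$, up to $O(A_0^{1.09})$.

Fix the coefficients. Since $|c(t)|\le2$, the moments of $G$ are bounded. Since $A/(2K)=r\sqrt\tau$, we have
\[
\|\xi\|_{L^2}\le Cr\sqrt\tau,\qquad\Big\|\xi-\int rc(t)\,d\tilde W(t)\Big\|_{L^2}\le\frac{Cr\sqrt\tau}{K^2}.
\]
The second estimate in \eqref{expand} therefore gives
\[
\mathcal E[\xi]=\E\xi+\E\int h_0(rc(t))\,dt+O\big(\tau r(K^{-2}+\sqrt\tau)\big).
\]
Now average over the coefficients. The term $\E\xi$ vanishes by the symmetry of $\nu_\bit$. Using \eqref{sizes}, we obtain
\[
\mu_j+B_j\bit=\mu_{j-1}+\tau\int h_0(rc)\,\nu_\bit(dc)+O(\tau r\theta/\ell_0^2)+O(A_0^{1.09}).
\]
The integrals for $\bit=-1$ and $\bit=+1$ differ by exactly $\frac18\Delta^4_{r\ee}h(z)$. Moreover $\tau r\theta=\ell_0A_j/4$ and $A_j\ge A_0^{1.01}$. Hence, for small $A_0$,
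\[
|B_j|\ge\frac{\tau r\theta}{17}-CA_0^{1.09}\ge A_j .
\]

Finally, given $\bit_*$, the $n$ values of $V$ at the end of the initial cell are independent, with mean $\mu_k+B_k\bit_*$. The estimate at the root follows from the first inequality in \eqref{expand}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hide}]
Prescribe the values of $q\le M$ of the bits. Given the coefficients, this event has probability $\mathcal P$, a product of $q$ factors of the form $\frac12+\frac14\varsigma\sin(\tilde G/K)$ with $|\varsigma|\le1$. Put $\upsilon=\max_l|x_l|/\sqrt n$, so that $q\upsilon\le1$.

Regard $\mathcal P$ as a function of a single coefficient. Each factor is at least $\frac14$, and its $i$th derivative is at most $\frac14\upsilon^i$ in absolute value. Leibniz' rule gives $|\mathcal P^{(i)}|\le(q\upsilon)^i\mathcal P$. In particular, $\mathcal P$ is comparable to $\mathcal P(0)$ on $[-2,2]$.

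The laws $\nu_+$ and $\nu_-$ have the same first three moments. So, by Taylor's formula, the logarithm of the ratio of the two averages of $\mathcal P$ is at most $C(q\upsilon)^4$ in absolute value. This holds for all values of the other coefficients.

At most $qn$ coefficients are involved. Replace their laws one at a time and use \eqref{quant}. The probabilities of the event under $\bit=+1$ and $\bit=-1$ have a ratio whose logarithm is at most
\[
Cq^5n\upsilon^4\le Cn^{-3/8}\log^2n
\]
in absolute value. Apply this to the numerator and the denominator of $p_\bit$. For large $n$ we get $|p_+-p_-|\le Cn^{-3/8}\log^2n\le1/M$.
\end{proof}

\section{Conclusion}

For delayed recursive problems of the form \eqref{sep} under (A1)--(A2), polynomial tractability by evaluations of the coefficients is equivalent to local H\"older continuity of $\nabla h$. The length of the delay plays no role in the criterion, since the hard instances use an arbitrarily short window of the path.

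Our assumptions are narrower than those of \cite{WWZ}. We do not treat controlled volatility, drift control outside the range of $\sigma$, unbounded data, coefficients merely continuous in time, or generators merely continuous in $y$. The lower bounds concern algorithms that access $\Phi$ only through its values. The exponent $c_*$ has not been optimized, and we make no claim about the practical efficiency of the algorithm.

\end{document}
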